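# Traffic Shaping Beyond Greedy: Better Ratios for Arbitrary Purchase Probabilities and the Exact Trade-off for Small Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2021) model traffic shaping as an online allocation problem with three objectives: relevance, guaranteed clicks and the number of sold items. Assuming that click probabilities are negligible relative to click targets, they obtain the competitive ratios $(p_1,\ p_2(1-e^{-1/p_2}),\ p_3/(1+p_3))$ whenever $p_1+p_2+p_3\le1$. Under the same assumption, we keep the first two ratios and raise the third to $p_3/(1+\min\{0.96p_3,\,16p_3^2\})$. This exceeds $1/2$ at $p_3=1$ and makes the gap to $p_3$ cubic rather than quadratic. If the purchase probabilities also tend to zero, we determine exactly which triples of ratios are achievable. In that regime traffic splitting is optimal, and the third ratio equals $p_3$ if and only if $p_3\le1/4$.

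## 1 Introduction

A product search engine has few slots per query and several goals competing for them. It should show relevant items, deliver the clicks promised to sellers, and help as many items as possible make a sale. Each page must be filled before the next query is seen.

Sun et al. (2021) give the three objectives shares $p_1,p_2,p_3$ of the traffic, extending the bi-objective work of Esfandiari, Korula, and Mirrokni (2016). Their main theorem gives the ratio $p_1$ for relevance, $B(p_2)$ for clicks and $p_3/(1+p_3)$ for sales, where
$$B(p)=p(1-e^{-1/p}),\qquad B(0)=0.$$
It assumes that the click probabilities $v_{ij}$ and targets $C_i$ satisfy $v_{ij}\le\delta C_i$ with $\delta\to0$. The third ratio is the generic greedy bound for submodular valuations, and no hardness result accompanies it.

Greedy has been beaten in several single-objective problems, including Display Ads, AdWords and matching with observed stochastic rewards (see Section 6). These results concern other valuations or require feedback. We know of no earlier ratio above $1/2$ for the sales objective with arbitrary purchase probabilities $u_{ij}$, even when it is the only objective.

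We make two contributions. In both, the adversary is oblivious, each objective is compared with its own offline optimum, and $0<\delta\le1/9$.

- First, we improve the theorem of Sun et al. for every $p_3>0$ without adding an assumption.

  **Theorem 1.** *Let $p_1,p_2,p_3\ge0$ with $p_1+p_2+p_3\le1$. On instances with $v_{ij}\le\delta C_i$ and arbitrary $u_{ij}\in[0,1]$, an efficient randomized algorithm has competitive ratios*
  $$\Big(p_1,\ \ (1-3\sqrt\delta)B(p_2),\ \ \frac{p_3}{1+\min\{0.96p_3,\ 16p_3^2\}}\Big).$$

  The third ratio is $25/49>0.51$ at $p_3=1$, and it is $p_3-O(p_3^3)$ for small shares.

- Second, we find the exact trade-off when purchase probabilities are also small. It involves a function $\Lambda$ defined by a variational formula in Section 2.

  **Theorem 2.** *Consider instances with $v_{ij}\le\delta C_i$ and $u_{ij}\le1-e^{-\delta}$.*

  *(a) For all $p_1,p_2,p_3\ge0$ with sum at most $1$, some algorithm is $\big(p_1,\ (1-3\sqrt\delta)B(p_2),\ (1-3\sqrt\delta)\Lambda(p_3)\big)$-competitive.*

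  *(b) For every $\delta$, if a randomized algorithm is $(c_1,c_2,c_3)$-competitive, then $c_1\le p_1$, $c_2\le B(p_2)$ and $c_3\le\Lambda(p_3)$ for some such $p_1,p_2,p_3$. This holds even with one slot per query and unlimited computation.*

  *(c) For $0<p\le1$ we have $p/(1+p)<B(p)\le\Lambda(p)\le p$, and $\Lambda(p)=p$ if and only if $p\le1/4$.*

  The single-objective characterization is due to Devanur and Jain (2012), and we build on their duality between price functions and triangular instances. What is new is the optimality of fixed shares among all multi-objective algorithms, and the threshold $1/4$.

Section 2 develops the analytic tools and Section 3 states the model. Section 4 gives the algorithms, and Section 5 proves the hardness result. Sections 6 and 7 discuss further work and open questions.

## 2 Preliminaries

**Concave profiles.** Throughout, $M$ is one of the functions $\min\{y,1\}$ and $1-e^{-y}$. Both satisfy
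$$y-y^2/2\le M(y)\le y,\qquad M(y)\ge\tfrac12\min\{y,1\}.$$
Let $\hat M(v)=\sup_{c\ge0}(M(c)-vc)$. Then $\hat M(v)=0$ for $v\ge1$, and $\hat M(v)\ge(1-v)^2/2$ for $v\in[0,1]$.

**The value of a share.** Let $\mathcal W$ be the set of nonnegative step functions on $[0,\infty)$ with bounded support. For $w\in\mathcal W$ write $W(t)=\int_0^tw$, and define
$$\Gamma_M(p)=\inf_{w\in\mathcal W,\ w\ne0}\ \frac{\int_0^\infty e^{-t}M(pW(t))\,dt}{\int_0^\infty e^{-t}M(w(t))\,dt}.\tag{1}$$
We write $\Lambda=\Gamma_M$ for $M(y)=1-e^{-y}$. Since $\int e^{-t}W=\int e^{-t}w$, scaling $w$ towards zero shows that $\Gamma_M(p)\le p$.

**Lemma 1.** *Let $p,\Gamma>0$. Then $\Gamma\le\Gamma_M(p)$ if and only if some nonincreasing $\psi:[0,\infty)\to[0,1]$ satisfies*
$$\Gamma\Big(\hat M(\psi(y))+\frac1p\int_0^y\psi\Big)\le M(y)\quad\text{for all }y\ge0.\tag{2}$$

*Proof.* Suppose (2) holds, and put $\Psi(y)=\int_0^y\psi$. For $w\in\mathcal W$,
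$$M(pW)\ge\Gamma\big(M(w)-\psi(pW)w+\Psi(pW)/p\big).$$
Integrate against $e^{-t}$. The last two terms cancel by integration by parts, so $\Gamma\le\Gamma_M(p)$.

Conversely, suppose $\Gamma\le\Gamma_M(p)$ and define
$$V(y)=\inf_{w\in\mathcal W}\int_0^\infty e^{-t}\big[M(y+pW(t))-\Gamma M(w(t))\big]dt.$$
Then $V(0)=0$. The function $V$ is concave, nondecreasing and $1$-Lipschitz, being an infimum of such functions. Restricting to $w$ that equal $c$ on $[0,h)$ gives
$$V(y)\le\int_0^he^{-t}[M(y+pct)-\Gamma M(c)]\,dt+e^{-h}V(y+pch).$$
Subtract the last term, divide by $h$ and let $h\to0$. With $V'$ the right derivative, we get
$$V(y)+\Gamma M(c)-pcV'(y)\le M(y)\quad\text{for all }c\ge0.$$
Set $\psi=\min\{1,pV'/\Gamma\}$. Taking the supremum over $c$ and using $V(y)\ge\frac\Gamma p\int_0^y\psi$ gives (2). □

**Lemma 2.** *For $M(y)=\min\{y,1\}$ we have $\Gamma_M=B$. Moreover, Theorem 2(c) holds.*

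*Proof.* For $M(y)=\min\{y,1\}$, taking $w=\mathbf 1_{[0,T)}$ with $T\to\infty$ gives $\Gamma_M(p)\le B(p)$. The function $\psi(y)=(1-e^{(y-1)/p})^+/(1-e^{-1/p})$ satisfies (2) with equality for $\Gamma=B(p)$.

Rescaling $w$ shows that (1) also equals $B(p)$ for every profile $\min\{y,c\}$. Since $1-e^{-y}=\int_0^\infty e^{-c}\min\{y,c\}\,dc$, it follows that $\Lambda\ge B$. The inequality $B(p)>p/(1+p)$ follows from $e^{1/p}>1+1/p$.

Now let $M(y)=1-e^{-y}$, so that $\hat M(v)=1-v+v\ln v$ on $(0,1]$. For $p\le1/4$, take $\Gamma=p$ and $\psi(y)=e^{-2y}$. Both sides of (2) vanish at $0$, and their derivatives satisfy $(1+4py)e^{-2y}\le e^{-y}$. Hence $\Lambda(p)=p$.

For $p>1/4$, choose $\alpha\in(0,1/2)$ with $2p>1-\alpha$. The function $w(t)=e^{\alpha t}$ satisfies
$$\int e^{-t}w^2=\frac1{1-2\alpha}<\frac{2p}{(1-2\alpha)(1-\alpha)}=p\int e^{-t}W^2.$$
By monotone convergence, the strict inequality also holds for some $w\in\mathcal W$. At $\zeta w$, the numerator of (1) minus $p$ times its denominator equals
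$$\tfrac12p\zeta^2\int e^{-t}(w^2-pW^2)+O(\zeta^3).$$
This is negative for small $\zeta>0$, so $\Lambda(p)<p$. □

## 3 Problem Statement and Formulation

We use the model of Sun et al. (2021). Queries $j$ arrive one at a time. Each reveals a number of slots $b_j$, a set $N(j)$ of at least $b_j$ items, and numbers $r_{ij}\ge0$ and $v_{ij},u_{ij}\in[0,1]$ for $i\in N(j)$. The algorithm must immediately display $b_j$ distinct items of $N(j)$. Let $S_i$ be the set of queries that display item $i$. The objectives are:

- **Relevance:** $\sum_i\sum_{j\in S_i}r_{ij}$.
- **Guaranteed clicks:** $\sum_i\min\{\sum_{j\in S_i}v_{ij},\,C_i\}$.
- **Number of sold items:** $\sum_ih_i(S_i)$, where $h_i(S)=1-\prod_{j\in S}(1-u_{ij})$.

An item that does not take part in an objective has zero coefficients in it. Purchases are not observed by the algorithm or by the offline optimum.

An algorithm is *$(c_1,c_2,c_3)$-competitive* if, on every fixed instance, its expected value in objective $\ell$ is at least $c_\ell$ times the offline optimum of objective $\ell$.

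The last two objectives can both be written as $\sum_iC_iM(\sum_{j\in S_i}s_{ij})$ with *sizes* $s_{ij}$. For clicks, $M(y)=\min\{y,1\}$ and $s_{ij}=v_{ij}/C_i$. For sales, $M(y)=1-e^{-y}$, the weights $C_i$ are replaced by $1$, and $s_{ij}=-\ln(1-u_{ij})$. Theorem 1 bounds only the click sizes by $\delta$, whereas Theorem 2 bounds both kinds.

## 4 Traffic Splitting Algorithm

Each objective has a *planner* that nominates items without seeing which nominees were displayed earlier. Objectives with share zero are ignored.

> **Algorithm 1: Traffic splitting**
>
> When query $j$ arrives:
> 1. Each planner nominates $b_j$ distinct items, one per slot. The relevance planner takes those with the largest $r_{ij}$.
> 2. The sales planner *claims* each slot with probability $p_3$. Claims of distinct slots, over all queries, must be pairwise nonpositively correlated.
> 3. Each unclaimed slot goes, by a fresh coin, to clicks with probability $p_2/(1-p_3)$ and otherwise to relevance.
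> 4. Each slot displays its owner's nominee. Duplicate copies are replaced by arbitrary other items.

All objectives are monotone, so it suffices to credit each with the slots it owns. Relevance owns each slot with probability at least $p_1$, which gives the ratio $p_1$. Clicks own each slot with probability $p_2$, and these events are pairwise nonpositively correlated.

### 4.1 Balance Planner for Small Sizes

Fix a profile $M$ and a share $p>0$. Let $\Gamma=\Gamma_M(p)$ and take $\psi$ from Lemma 1. Following the balance rule of Mehta et al. (2007), the planner keeps loads $y_i$, initially zero. It nominates the $b_j$ items with the largest *bids* $C_is_{ij}\psi(y_i)$ and adds $ps_{ij}$ to the load of each nominee.

**Lemma 3.** *Suppose all sizes are at most $\delta$, and the planner owns each slot with probability $p$, with pairwise nonpositive correlations. Then its competitive ratio is at least $(1-3\sqrt\delta)\Gamma$.*

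*Proof.* Let $y_i$ be the final loads and $(O_i)$ an optimal allocation. By the definition of $\hat M$,
$$OPT\le\sum_iC_i\hat M(\psi(y_i))+\sum_i\sum_{j\in O_i}C_is_{ij}\psi(y_i).$$
Since $\psi$ is nonincreasing, the double sum is at most the sum of all winning bids.

The winning bids of item $i$ add up to $C_i/p$ times a left Riemann sum of $\psi$ on $[0,y_i]$. Its mesh is at most $\min\{p\delta,y_i\}\le\sqrt{2p\delta M(y_i)}$. Also, (2) gives $1-\psi(y_i)\le\sqrt{2M(y_i)/\Gamma}$. The Riemann sum exceeds the integral by at most the product of these two bounds. Using (2) and $\Gamma\le p$, we obtain
$$\Gamma\cdot OPT\le(1+2\sqrt\delta)\sum_iC_iM(y_i).\tag{3}$$

Fix an item with final load $y$. The total size $Y$ that it receives in owned slots has mean $y$ and variance at most $\delta y$.

If $y\le1/2$, both profiles satisfy $M(Y)\ge M(y)+M'(y)(Y-y)-(Y-y)^2/2$. Hence $\mathbb EM(Y)\ge(1-\delta)M(y)$.

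If $y>1/2$, we use $M(Y)\ge M(y)(1-(y-Y)^+/y)$ and $\mathbb E(y-Y)^+\le\sqrt{\delta y}/2$.

In both cases $\mathbb EM(Y)\ge(1-\sqrt\delta)M(y)$. Together with (3), this proves the lemma. □

Lemmas 2 and 3 give the click ratio in both theorems. Using this planner for sales too, with independent claims, proves Theorem 2(a). For $p_3\le1/4$ the sales bid can be taken to be $s_{ij}e^{-2y_i}$.

### 4.2 Ticket Planner for Arbitrary Purchase Probabilities

For the rest of this section, write $p=p_3>0$. For $a,u\in[0,1]$ and $\theta=\sqrt a$, define the bid
$$\beta_a(u)=u-\theta\min\{u,\theta\}.$$
It is nonnegative and nonincreasing in $a$, and it vanishes at $a=1$. The next lemma plays the role of dual feasibility.

**Lemma 4.** *For every item $i$, set $S$ and $a\in[0,1]$, we have $h_i(S)\le a+\sum_{j\in S}\beta_a(u_{ij})$.*

*Proof.* Since $f\le a+\beta_a(f)$, it suffices by induction to show $\beta_a(f')\le\beta_a(f)+\beta_a(u)$ for $f'=f+u-fu$. This is equivalent to
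$$\theta\min\{u,\theta\}\le fu+\theta\big(\min\{f',\theta\}-\min\{f,\theta\}\big).$$
If $f\ge\theta$, the right side is $fu\ge\theta u$. If $f'\le\theta$, it is $fu+\theta u(1-f)\ge\theta u$. Otherwise it is $\theta^2+f(u-\theta)$, which lies between $\theta^2$ and $\theta u$. □

The planner issues $k\in\{1,2\}$ tickets per slot and aims at the ratio $p/(1+\varepsilon)$. Each ticket has a factor $\kappa\ge1$ that records the benefit of correlated rounding. Sections 4.3 and 4.4 specify $k$, $\varepsilon$ and $\kappa$, and how tickets become nominations and claims.

> **Algorithm 2: Ticket planner**
>
> Start with $a_i=0$ and $\rho_i=1$ for every item. When query $j$ arrives, repeat $kb_j$ times:
> 1. Among the items of $N(j)$ holding fewer than $k$ tickets of this query, give a ticket to the item $i$ with the largest bid $\beta=\beta_{a_i}(u_{ij})$.
> 2. Let $\Delta=\big((1+\varepsilon)u_{ij}\kappa\rho_i-\beta\big)/k$.
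> 3. Set $a_i\leftarrow\min\{1,a_i+\Delta\}$ and $\rho_i\leftarrow\rho_i(1-pu_{ij}\kappa/k)$.

Algorithm 2 is deterministic.

**Lemma 5.** *The sales ratio is at least $p/(1+\varepsilon)$, provided that*

*(i) $\mathbb E\,h_i(S_i)\ge1-\rho_i$ for the final value of every $\rho_i$, and*

*(ii) $\Delta\ge0$ for every ticket.*

*Proof.* Let $a_i$ be the final values, which by (ii) are the largest attained. Let $O^j$ be the set of $b_j$ items that the optimum displays to query $j$.

A ticket of query $j$ held by $i\in O^j$ has bid at least $\beta_{a_i}(u_{ij})$. If $i$ holds fewer than $k$ tickets, then every ticket of the query has at least this bid. The number of tickets that $O^j$ lacks equals the number held outside $O^j$. Hence the bids of the query's tickets sum to at least $k\sum_{i\in O^j}\beta_{a_i}(u_{ij})$.

By Lemma 4 and the update rules,
$$OPT\le\sum_ia_i+\frac1k\sum_{\text{tickets}}\beta\le\frac{1+\varepsilon}k\sum_{\text{tickets}}u\kappa\rho=\frac{1+\varepsilon}p\sum_i(1-\rho_i).$$
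Now apply (i). □

Once $a_i=1$, the bids of item $i$ vanish and (ii) is automatic. We therefore verify (ii) only while $a_i<1$, and we drop the index $i$.

### 4.3 Paired Priorities for Every Share

Take $k=2$ and $\varepsilon=0.96p$. Call a ticket *large* if $u\ge1/2$, and *small* otherwise. Group each item's large tickets into consecutive pairs. If the first ticket of a pair has probability $u_0$, the second gets
$$\kappa=1+p\tau/3,\qquad\text{where }\tau=\frac{u_0}{2-pu_0}.$$
Every other ticket gets $\kappa=1$.

An item with two tickets of a query (a *double*) is nominated for a slot of its own. The items with one ticket (*singles*) are matched in a fixed way. Each matched couple competes for one slot, and the item with the higher *priority* is nominated.

Small singles get fresh uniform priorities in $[0,1]$. The successive large singles of an item get $U_1,1-U_1,U_2,1-U_2,\dots$, where the $U_n$ are independent uniform variables private to that item. Slots are claimed by independent coins of bias $p$.

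Two-way correlated choice originates with Fahrbach et al. (2022). Our priorities are an elementary instance of the correlated clocks of Huang et al. (2026), and the first step of the next proof is their comparison with independent competitors.

**Lemma 6.** *This scheme satisfies (i).*

*Proof.* Write $w=pu$ for each ticket of the item. Average over the claims and condition on the item's own priorities. In $1-h(S)$, a double contributes the factor $1-w$. A single with priority $U$ contributes $1-w\mathbf 1[U>U']$, where $U'$ is the opponent's priority.

These factors are nonnegative and nondecreasing in $U'$. The opponents' priorities are independent, except for disjoint pairs of the form $(U',1-U')$. By Chebyshev's integral inequality, the expected product over the singles is at most $\prod(1-wU)$.

Now average over the item's own priorities. A small single contributes $1-w/2$, and a pair of large singles contributes
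$$P(w,w')=1-\frac{w+w'}2+\frac{ww'}6=\Big(1-\frac w2\Big)\Big(1-\frac{w'}2\Big)\Big(1-\frac{tt'}3\Big),$$
where $t=w/(2-w)$ and $t'=w'/(2-w')$. An unpaired last ticket is given the partner $0$.

By the choice of $\kappa$, the number $\rho$ is the same product, except that each double is treated as two consecutive singles. It remains to check that removing these two singles and inserting the factor $1-w$ cannot increase the product.

For a small double, $1-w\le(1-w/2)^2$. For a large double whose tickets form a pair, $1-w\le P(w,w)$. Otherwise its tickets have partners $w'$ and $w''$, and we need $(1-w)P(w',w'')\le P(w',w)P(w,w'')$. This is equivalent to
$$(1-t^2)(1-t't''/3)\le(1-tt'/3)(1-tt''/3).$$
Since $w\ge p/2$ and $w',w''\le p\le1$, we have $t',t''\in[0,3t]$. Both sides are affine in each of $t'$ and $t''$, and the inequality holds at the four corners of $[0,3t]^2$. Removing the doubles one at a time completes the proof. □

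**Lemma 7.** *This scheme satisfies (ii).*

*Proof.* Put $z=1-a$ and $\omega=\min\{a,1/3\}$. If $u\ge\theta$, then $uz-\beta=(1-u)a$. If $u\le\theta$, then $uz-\beta=zu\theta/(1+\theta)\ge zu\omega$. In both cases
$$\beta\le z\big(u-\omega\min\{u,1-u\}\big).\tag{4}$$
Define the potential $\eta$ by
$$1+\eta=\frac{(1+p)z}{(1+\varepsilon)\rho}.$$
By (4) and $\kappa\ge1$,
$$\Delta\ge\frac{uz}2\cdot\frac{p-\eta}{1+\eta}.\tag{5}$$
It therefore suffices to keep $\eta\le p$.

Let primes denote values after a ticket that leaves $a<1$. The update rules give
$$(1+\eta')(2-pu\kappa)=(1+\eta)(2+\beta/z)-(1+p)u\kappa.$$
So by (4), for any $\bar\eta\ge\max\{\eta,0\}$,
$$\eta'(2-pu\kappa)\le\bar\eta(2+u)-\omega\min\{u,1-u\}-u(\kappa-1).\tag{6}$$
For a small ticket, this reads
$$\eta'\le\bar\eta+\frac u{2-pu}\big((1+p)\bar\eta-\omega\big).\tag{7}$$

The initial potential is $\eta_0=p/(25+24p)$. Let $\lambda=p/(15+12p)$. For $0<p\le1$, clearing denominators shows that
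$$\tfrac53\eta_0\le\lambda\le\eta_0+0.03p,\qquad(1+p)\lambda\le\tfrac2{27}p,\qquad\frac{p-\lambda}{1+\lambda}\ge\tfrac{13}{14}p.\tag{8}$$
Since $z\ge2/3$ when $a\le1/3$, (5) and (8) imply
$$\omega'\ge\min\{1/3,\ \omega+0.3pu\}\quad\text{whenever }\eta\le\lambda.\tag{9}$$

Call the item *open* between the two tickets of a pair, and *closed* otherwise. We maintain the following invariants, each of which implies $\eta\le p$.

- Closed: $\eta\le\bar\eta:=\min\{\lambda,\ \eta_0+\omega/5\}$.
- Open: $\eta\le\bar\eta:=3\lambda\tau$ and $\omega\ge0.3pu_0$.

In the open state, $\tau\le u_0$ and (8) also give $\omega\ge(1+p)\bar\eta$. There are four transitions.

*A small ticket while closed.* If $(1+p)\bar\eta\le\omega$, then (7) preserves the invariant. Otherwise, (7) and $u\le1/2$ give
$$\eta'\le\frac{5\bar\eta-\omega}{4-p}\le\tfrac53\eta_0\le\lambda,\qquad\eta'\le\bar\eta+\tfrac4{81}pu\le\eta_0+\frac{\omega+0.3pu}5.$$
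The invariant follows from (9), because $\lambda\le\eta_0+1/15$ covers the case $\omega'=1/3$.

*The first ticket of a pair.* The right side of (6) is $\bar\eta(2+u)-\omega(1-u)$, which is affine in $u$. It is at most $3\lambda$ at $u=1$, and at most $5\eta_0/2\le3\lambda/2$ at $u=1/2$. Hence it is at most $3\lambda u$, so $\eta'\le3\lambda\tau$. The bound on $\omega'$ follows from (9).

*A small ticket while open.* Inequality (7) gives $\eta'\le\bar\eta$.

*The second ticket of a pair.* In (6), substitute $\bar\eta=3\lambda\tau$, $\omega\ge3(1+p)\lambda\tau$ and $\kappa=1+p\tau/3$. Using $p/\lambda=15+12p$, we find that $\eta'\le\lambda$ follows from
$$\tau\big[3(1-p)+u(1-p+p^2/3)\big]\le2-pu.$$
This holds because the bracket is at most $(2-p)^2$ and $\tau\le1/(2-p)$. Finally, $\omega'\ge0.15p$, so (8) gives $\lambda\le\eta_0+\omega'/5$. The closed invariant is restored. □

### 4.4 Exclusive Claims for Small Shares

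Let $p\le1/16$. Take $k=1$, $\varepsilon=16p^2$ and $m=\lfloor1/p\rfloor$. Every ticket is now a nomination. Call a ticket *large* if $a<1$ and $u>\max\{\theta,2\varepsilon\}$, and *small* otherwise. Let $x$ and $y$ be the sums of $u$ over the item's earlier small and large tickets, respectively.

A small ticket gets $\kappa=1$, and its slot is claimed by a fresh coin of bias $p$. A large ticket gets $\kappa=1/(1-py)$, and its slot is claimed by systematic sampling. That is, the item draws one private uniform $\xi\in[0,1)$ and claims the slot of its $n$-th large ticket exactly when $(n-1)p\le\xi<np$.

**Lemma 8.** *No item receives more than $m$ large tickets. The claims meet the requirements of Algorithm 1, and (i) and (ii) hold.*

*Proof.* As long as the item has received at most $m$ large tickets, their claims are disjoint events of probability $p$, independent of all other claims. Moreover,
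$$\rho=(1-py)\prod_{\text{small}}(1-pu)$$
is exactly the expected probability that the claimed slots produce no sale. So only (ii) and the bound $m$ need proof.

Put $\bar p=(1+\varepsilon)p\le\frac{17}{16}p$. We show by induction that $\Delta\ge0$ and that, while $a<1$,
$$a\ge x^2/25+4p^2y^2.\tag{10}$$

*A small ticket.* Since $\rho\ge1-px-py$,
$$\Delta\ge u\varepsilon+\theta\min\{u,\theta\}-u\bar p(x+y).$$
We have $u\varepsilon+\theta\min\{u,\theta\}\ge\frac{24}{25}\theta u+\frac1{25}u^2$. This is clear for $u\le\theta$. For $\theta<u\le2\varepsilon$, it follows from $u\varepsilon\ge u^2/2$ and $\theta^2+u^2/4\ge\theta u$. By Cauchy–Schwarz and (10),
$$\Big(\frac2{25}+\bar p\Big)x+\bar py\le0.75\cdot\frac x5+0.54\cdot2py\le\frac{24}{25}\theta.$$
Hence $\Delta\ge(2xu+u^2)/25$, which preserves (10).

*A large ticket.* Here $\kappa\rho\ge1-px$ and $\beta=u-a$, so
$$\Delta\ge a+u(\varepsilon-\bar px).\tag{11}$$
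We have $\bar px\le x^2/25+25\bar p^2/4\le x^2/25+8p^2$. Together with $a\ge ua$ and (10), this gives
$$\Delta\ge u(4p^2y^2+8p^2)\ge4p^2u(2y+u),\tag{12}$$
which preserves (10).

*The number of large tickets.* By (10), $\bar px\le5\bar p\theta\le a/2+25\bar p^2/2\le a/2+\varepsilon$. So (11) gives $\Delta\ge a/2$ for every large ticket. By (12), the first large ticket has $\Delta\ge8p^2\cdot2\varepsilon=256p^4$. If $a$ were still below $1$ after $m$ large tickets, we would have
$$a\ge256p^4(3/2)^{m-1}\ge\frac{256\,(3/2)^{m-1}}{(m+1)^4}.$$
The last expression exceeds $1.3$ at $m=16$ and increases for $m\ge16$, a contradiction. Thus $a=1$ by then, and no further ticket is large. □

**Proof of Theorem 1.** Run Algorithm 1 with the balance planner for clicks and the ticket planner for sales. If $16p_3^2<0.96p_3$, then $p_3<1/16$ and we use Section 4.4. Otherwise we use Section 4.3. The relevance ratio was shown after Algorithm 1. The click ratio follows from Lemmas 2 and 3, and the sales ratio from Lemmas 5–8. All bids are explicit, and a query takes $O(b_j|N(j)|)$ elementary real operations. □

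## 5 Optimality of Traffic Splitting

We now prove Theorem 2(b). An algorithm might hope to beat fixed shares by giving each objective more traffic when traffic is worth more to it. We prevent this by stretching the phases of a triangular instance (Karp, Vazirani, and Vazirani 1990) until almost all queries have the same marginal worth.

**Choosing the shares.** Write $(\Gamma_1(p),\Gamma_2(p),\Gamma_3(p))=(p,B(p),\Lambda(p))$. Each $\Gamma_\ell$ is upper semicontinuous, being an infimum of continuous functions. Let $q_\ell$ be the least $p\in[0,1]$ with $\Gamma_\ell(p)\ge c_\ell$, and let $q_\ell=2$ if there is none.

If $\sum_\ell q_\ell\le1$, we are done. Otherwise, discard the objectives with $q_\ell=0$ and put $p_\ell=q_\ell/\sum_{\ell'}q_{\ell'}$. Then $\sum_\ell p_\ell=1$ and $\Gamma_\ell(p_\ell)<c_\ell$ for every remaining objective.

We build a random instance with $N$ single-slot queries. Each remaining objective has its own family of items, which is worthless to the other objectives. The families are generated independently, and every query retrieves all items.

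Let $\bar\sigma_\ell$ be the expected fraction of queries that the algorithm gives to family $\ell$. We show that competitiveness forces $\bar\sigma_\ell>p_\ell$ for large $N$. This contradicts $\sum_\ell\bar\sigma_\ell\le1$.

**Relevance.** Use one item with $r_{ij}=1$ for all $j$. Then $\bar\sigma_1\ge c_1>p_1$.

**Clicks and sales.** Drop the index $\ell$, and choose $w\in\mathcal W$ for which the quotient in (1) is below $c$. For an integer $n$ and $1\le m\le n$, put
$$t_m=\sum_{h\le m}\frac1{n-h+1},\qquad w_m=w(t_m).$$
For $\sigma\in\mathbb R_{\ge0}^n$, define
$$F(\sigma)=\sum_{m=1}^nM\Big(\sum_{h\le m}\frac{\sigma_hw_h}{n-h+1}\Big).$$
If $m/n\to x<1$, then $t_m\to-\ln(1-x)$. By Riemann approximation and bounded convergence, $F(p\mathbf 1)/n$ and $\sum_mM(w_m)/n$ converge to the numerator and denominator of (1). Fix $n$ such that
$$F(p\mathbf 1)<c\sum_mM(w_m).\tag{13}$$

The function $F$ is concave and nondecreasing, so it has a supergradient $\mu\ge0$ at $p\mathbf 1$. Divide the $N$ queries into consecutive phases of lengths $N_1,\dots,N_n$. Choose the lengths so that, as $N\to\infty$, every $N_m\to\infty$ and $\|\mu\|_1N_m/N\to\mu_m$. Different families use different divisions.

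The family has $n$ items of unit weight, labelled by a hidden uniform permutation $\pi$. A query of phase $m$ has size $w_m/N_m$ for the items $\pi(m),\dots,\pi(n)$ and size zero for the rest. For large $N$ all sizes are at most $\delta$. Giving phase $m$ to $\pi(m)$ shows that $OPT\ge\sum_mM(w_m)$.

Let $\sigma_h\in[0,1]$ be the expected fraction of phase $h$ that the algorithm gives to this family, so that $\bar\sigma=\sum_h\sigma_hN_h/N$. Fix $m\ge h$. Conditional on everything the algorithm has seen and done by the end of phase $h$, the item $\pi(m)$ is uniform among the $n-h+1$ remaining items. Its expected load from phase $h$ is therefore at most $\sigma_hw_h/(n-h+1)$. By Jensen's inequality,
$$\mathbb E[ALG]\le F(\sigma)\le F(p\mathbf 1)+\sum_h\mu_h(\sigma_h-p)=F(p\mathbf 1)+\|\mu\|_1(\bar\sigma-p)+o(1),$$
where the error is uniform in $\sigma$.

For large $N$, if $\bar\sigma\le p$, then (13) gives $\mathbb E[ALG]<c\,\mathbb E[OPT]$. This is impossible for a $c$-competitive algorithm. Hence $\bar\sigma>p$, which completes the proof of Theorem 2. □

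## 6 Additional Related Work

Esfandiari, Korula, and Mirrokni (2016) give algorithms and nearly matching hardness results for bi-objective online allocation. Korula, Mirrokni, and Zadimoghaddam (2013) study the trade-off between the weight and the size of an online matching. For a single objective, Kapralov, Post, and Vondrák (2013) show that no efficient algorithm beats $1/2$ for general coverage valuations unless NP = RP. Patton (2025) obtains $1-1/e$ for divisible allocation with concave, diminishing-returns objectives.

Correlated selection first beat $1/2$ for Display Ads (Fahrbach et al. 2022) and for AdWords (Huang, Zhang, and Zhang 2020). We borrow from the latter the idea of treating large and small bids differently. Huang et al. (2026) reach $0.530$ for AdWords, and Farhadi and Hajiaghayi (2026) reach $0.6$ for Display Ads.

In online matching with stochastic rewards (Mehta and Panigrahi 2012), the algorithm observes every outcome. Udwani (2026) obtains $0.591$ for arbitrary probabilities in that model. He also shows that algorithms without feedback cannot beat $1/2$ against an adaptive offline benchmark. Theorem 1 is consistent with this, because the benchmark in traffic shaping has no feedback either.

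## 7 Conclusions

With small click sizes, the greedy ratio for the number of sold items can be improved at every positive share, at no cost to the other two ratios. When purchase probabilities also vanish, fixed traffic shares attain the whole frontier $(p_1,B(p_2),\Lambda(p_3))$. For arbitrary purchase probabilities we do not know the exact frontier, and the constants $0.96$ and $16$ are not optimized. It also remains open whether a cubic loss is necessary at small shares.
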